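# Distributed Primal Decomposition at Rate Õ(√S/T) via Exponential Weights over Cutting-Plane Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N$ agents that minimize a sum of private convex costs under $S$ coupling constraints. The agents access their local problems only through the subproblems of primal decomposition. Assuming bounded multipliers and a bounded optimal allocation, we give a distributed algorithm whose expected error per agent after $T$ iterations is $O\big((\sqrt{S\log T}+\sqrt\chi/q)/T\big)$. Here $\chi$ is the condition number of the graph, and each edge is active with probability $q$, independently over time. No smoothness or strong convexity is needed. In each iteration an agent solves one subproblem, exchanges one price vector with its active neighbors, and computes the mean of an explicit log-concave density, which we take to be exact. We also prove a lower bound for all deterministic methods, even with unlimited communication. Suppose that $S$ is at least a constant times $\log^2(2NS)$, and that $\varepsilon\ge 1/S$ or $N\le\sqrt S$. Then the optimal deterministic number of rounds for accuracy $\varepsilon$ is $\min\{\varepsilon^{-2},\sqrt S/\varepsilon,NS\}$, up to logarithmic factors. The middle term is a regime that is absent when a single convex function is minimized.**

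## I. Introduction

In constraint-coupled optimization, each agent owns a decision variable, and all agents draw on a common budget of $S$ resources. Primal decomposition splits the budget into local allocations. Each agent solves its own problem for its allocation and reports a Lagrange multiplier, which guides the next split. The local solver can therefore be a black box. Its calls are often the dominant cost, so the basic question is how many of them each agent must make.

The scheme goes back to resource-directive planning [4]. Building on [3], Camisa, Farina, Notarnicola and Notarstefano [1] made it distributed over random graphs. Their algorithm is a block subgradient method, and the rates proved for it in [2] are no faster than $1/\sqrt T$. For affine coupling, sliding methods reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ communications, but they still need $O(\varepsilon^{-2})$ subgradients per agent [5], [6]. Rates of order $1/T$ are known under strong convexity [7], or when agents can solve proximal problems. Emulating each proximal problem by a cutting-plane method costs $\tilde O(S/\varepsilon)$ calls in total, where $\tilde O$ hides logarithms. The center-of-gravity method [8], [9] applied to the master problem takes $\tilde O(NS)$ rounds. The methods of [10], [11] reduce the total number of calls to $\tilde O(NS)$, but make them sequentially. Finally, nesting local cutting-plane runs inside a cutting-plane method on prices gives $\tilde O(S^2)$ rounds. At $\varepsilon=1/S$ with $N\ge S$, none of these bounds for the subproblem oracle is below $S^2$.

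We show that $\tilde O(\sqrt S/\varepsilon)$ rounds suffice, whatever the number of agents. In the case just mentioned, this is $\tilde O(S^{3/2})$. The algorithm keeps the local subproblem, the random graph model and the Laplacian allocation update of [1]. Its main new ingredient is a regret bound: an agent facing arbitrary prices can learn its value function at a total loss of $O(\sqrt{S\log T})$. We then prove that no deterministic method improves on $\sqrt S/\varepsilon$ by more than logarithmic factors when $S^{-1}\le\varepsilon\le S^{-1/2}$, $N\ge1/(\varepsilon\sqrt S)$, and $S$ is at least a constant times $\log^2(2NS)$. For a single Lipschitz convex function, the subgradient and center-of-gravity methods together are optimal up to logarithms [8]. For constraint-coupled problems, our results show that they are not.

Several ingredients come from earlier work. Exponential weights over a continuous domain appear in [12]. Cuts through the centroid of a log-concave measure are used for decomposable problems in [10], and centroid cuts are used for regret bounds in [13]. The network part of our algorithm is a stochastic primal-dual iteration in the style of [14]. The lower bound uses resisting oracles [8], nearly orthogonal hidden directions [15], and walls similar in purpose to those of [16].

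Section II fixes the set-up. Section III presents the algorithm and the main results. Section IV analyzes the algorithm, and Section V proves the lower bound.

## II. Optimization Set-up and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and logarithms are natural.

### A. Constraint-Coupled Optimization and Primal Decomposition

The agents must solve

$$\min_{\mathbf x_i\in X_i}\ \sum_{i=1}^N f_i(\mathbf x_i)\quad\text{subj. to}\quad\sum_{i=1}^N\mathbf g_i(\mathbf x_i)\le\mathbf 0, \tag{1}$$

where $N\ge2$ and each $\mathbf g_i$ takes values in $\mathbb R^S$. As in [1], fix $M>0$. The *subproblem* of agent $i$ with allocation $\mathbf y_i\in\mathbb R^S$ is

$$p_i(\mathbf y_i)=\min_{\mathbf x_i\in X_i,\ \rho_i\ge0}\ f_i(\mathbf x_i)+M\rho_i\quad\text{subj. to}\quad\mathbf g_i(\mathbf x_i)\le\mathbf y_i+\rho_i\mathbf 1, \tag{2}$$

and the *master problem* is

$$\min_{\mathbf y}\ p(\mathbf y)=\sum_{i=1}^Np_i(\mathbf y_i)\quad\text{subj. to}\quad\sum_{i=1}^N\mathbf y_i=\mathbf 0. \tag{3}$$

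*Assumption 2.1:* Each $X_i$ is non-empty, closed and convex, and $f_i$ and the components of $\mathbf g_i$ are convex. Every subproblem has a solution. Problems (1) and (3) have the same optimal cost $f^\star$. □

Each $p_i$ is then convex. The Lagrange multipliers $\boldsymbol\mu_i$ of (2) are the negatives of the subgradients of $p_i$ at $\mathbf y_i$ [17, Section 5.4.4].

*Assumption 2.2:* There are known $G,R>0$ and $\boldsymbol\mu^\circ\in\mathbb R^S$ such that *(i)* every multiplier of every subproblem satisfies $\|\boldsymbol\mu_i-\boldsymbol\mu^\circ\|\le G$, and *(ii)* problem (3) has an optimal solution with $\|\mathbf y^\star\|^2\le NR^2$. □

Both assumptions hold in the setting of [1]. There the sets $X_i$ are compact, Slater's condition holds, and $M>\|\boldsymbol\mu^\star\|_1$ for a multiplier $\boldsymbol\mu^\star$ of (1). One can take $\boldsymbol\mu^\circ=\mathbf 0$, $G=M$ and $R=\max_i\max_{X_i}\|\mathbf g_i\|$. Indeed, $\|\boldsymbol\mu_i\|_1\le M$, and subtracting their average from the vectors $\mathbf g_i(\mathbf x_i^\star)$ gives an optimal allocation.

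An *$\varepsilon$-solution* is a feasible point of (3) with $p(\mathbf y)-f^\star\le\varepsilon NGR$. Solving the subproblems there gives points $\mathbf x_i\in X_i$ of total cost at most $f^\star+\varepsilon NGR$. In the setting of [1], we also have $f^\star\le\sum_if_i(\mathbf x_i)+\|\boldsymbol\mu^\star\|_1\sum_i\rho_i$. Hence each coupling constraint is violated by at most $\varepsilon NGR/(M-\|\boldsymbol\mu^\star\|_1)$.

A *primal decomposition method* knows $N,S,M,G,R,\boldsymbol\mu^\circ$ and works in rounds. In each round it submits one allocation per agent, and these need not sum to zero. For each agent it receives the optimal cost, a solution and a multiplier of (2). It must work whichever multiplier the solver returns. Queries and output may depend arbitrarily on all earlier answers of all agents.

### B. Log-Concave Distributions

Write $D(\cdot\|\cdot)$ for relative entropy. We use the following known facts.

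*Lemma 2.3:* *(i)* [18, Lemmas 5.4 and 5.7] Let the real random variable $Y$ have a log-concave density, mean zero and variance at most $\varsigma^2$. Then, for every $v>0$,

$$\mathbb P(Y\ge v)\le\min\{1-e^{-1},\,e^{1-v/\varsigma}\}.$$

*(ii)* [19] Let $\nu$ have density proportional to $e^{-V}$ on $\mathbb R^S$, where $V-\frac\kappa2\|\cdot\|^2$ is convex and $\kappa>0$. Then every $L$-Lipschitz function has variance at most $L^2/\kappa$ under $\nu$. □

The hypothesis of *(ii)* is preserved when a linear function is added to $V$. Thus the log-moment generating function of $\nu$ has Hessian at most $I/\kappa$. By the variational formula for relative entropy, if $\nu$ and $\nu'$ have means $\mathbf m$ and $\mathbf m'$, then

$$D(\nu'\|\nu)\ge\tfrac\kappa2\|\mathbf m'-\mathbf m\|^2. \tag{4}$$

## III. Entropic Primal Decomposition

### A. Random Time-Varying Communication Model

The agents are the nodes of a connected undirected graph. The nonzero eigenvalues of its Laplacian lie in a known interval $[\underline\lambda,\bar\lambda]\subset(0,\infty)$, and we set $\chi=\bar\lambda/\underline\lambda$. At iteration $t$ only a random subset $\mathcal E^t$ of the edges is active. Let $\mathcal N_i^t$ be the set of active neighbors of agent $i$.

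*Assumption 3.1:* The sets $\mathcal E^t$ are independent, and every edge belongs to each $\mathcal E^t$ with the same probability $q\in(0,1]$. □

Edges may be correlated within an iteration, so the model of [1] is included.

### B. Distributed Algorithm Description

Replace $p_i(\mathbf u)$ by $\big(p_i(R\mathbf u)+R\,\boldsymbol\mu^{\circ\top}\mathbf u\big)/(GR)$, and transform the multipliers accordingly. The linear terms cancel on the feasible set of (3). We therefore describe and analyze the algorithm with $G=R=1$ and $\boldsymbol\mu^\circ=\mathbf 0$. Every $p_i$ is then $1$-Lipschitz.

Agent $i$ keeps an allocation $\mathbf y_i^t$, a price $\boldsymbol\pi_i^t$, the sum $\mathbf s_i^t$ of its prices so far, and a cutting-plane model $\varphi_i^t\le p_i$. It solves its subproblem at the mean $\mathbf m_i^t$ of the density on $\mathbb R^S$ proportional to

$$\exp\Big(-\beta\Big[(t+10)\varphi_i^t(\mathbf u)+\mathbf s_i^{t\top}\mathbf u+\frac{\|\mathbf u\|^2}{2\gamma}\Big]\Big). \tag{5}$$

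The price is driven by the accumulated mismatch $\mathbf e_i^t$ between these means and the allocations. For a horizon $T\ge1$, set

$$\ell=\log(T+10),\quad\gamma=\frac1{40\sqrt{S\ell}},\quad\beta=\frac1{400\gamma},\quad\sigma=\frac q{\sqrt\chi},\quad\alpha=\frac1{2\sqrt{\underline\lambda\bar\lambda}}.$$

---

**Algorithm** Entropic Primal Decomposition (agent $i$)

**Initialization:** Set $\mathbf y_i^0=\mathbf e_i^0=\mathbf s_i^0=\mathbf 0$. Solve (2) at $\mathbf 0$ to get $\boldsymbol\mu_i^0$. Set $\varphi_i^0(\mathbf u)=\varphi_i^1(\mathbf u)=p_i(\mathbf 0)-\boldsymbol\mu_i^{0\top}\mathbf u$. Set $\mathbf m_i^0=10\gamma\boldsymbol\mu_i^0$, the mean of (5) for $t=0$.

**Evolution:** for $t=1,\dots,T$

1. Set $\boldsymbol\pi_i^t=\sigma(\mathbf e_i^{t-1}+\mathbf m_i^{t-1}-\mathbf y_i^{t-1})$ and $\mathbf s_i^t=\mathbf s_i^{t-1}+\boldsymbol\pi_i^t$.
2. Compute the mean $\mathbf m_i^t$ of (5). Solve (2) at $\mathbf m_i^t$ to get $\boldsymbol\mu_i^t$, and set
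$$\varphi_i^{t+1}(\mathbf u)=\max\{\varphi_i^t(\mathbf u),\ p_i(\mathbf m_i^t)-\boldsymbol\mu_i^{t\top}(\mathbf u-\mathbf m_i^t)\}.$$
3. Receive $\boldsymbol\pi_j^t$ from $j\in\mathcal N_i^t$, and set
$$\mathbf y_i^t=\mathbf y_i^{t-1}+\alpha\sum_{j\in\mathcal N_i^t}(\boldsymbol\pi_i^t-\boldsymbol\pi_j^t).$$
4. Set $\hat{\mathbf y}_i^t=\mathbf y_i^{t-1}+(\mathbf y_i^t-\mathbf y_i^{t-1})/q$ and $\mathbf e_i^t=\mathbf e_i^{t-1}+\mathbf m_i^t-\hat{\mathbf y}_i^t$.

**Output:** $\bar{\mathbf y}_i=\frac1T\sum_{t=1}^T\hat{\mathbf y}_i^t$.

---

Step 3 is the update of [1], with prices in place of multipliers and a constant step-size. Only prices are transmitted. Unlike [1], the algorithm stores past cuts and averages the allocations. We count subproblem solves and communications, and treat the mean in Step 2 as exact. Its arithmetic cost is not analyzed.

*Theorem 3.2:* Let Assumptions 2.1, 2.2 and 3.1 hold. The output satisfies $\sum_i\bar{\mathbf y}_i=\mathbf 0$ and, in the original units,

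$$\mathbb E\,p(\bar{\mathbf y})-f^\star\le\frac{NGR}{T}\Big(41\sqrt{S\log(T+10)}+\frac{3\sqrt\chi}{2q}\Big).\qquad\square$$

*Theorem 3.3:* There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $S\ge C\log^2(2NS)$ and $\varepsilon\in(0,1)$. Suppose a deterministic primal decomposition method returns an $\varepsilon$-solution of every problem satisfying Assumptions 2.1 and 2.2. Then its worst-case number of rounds is at least

$$\Big\lfloor\frac{c}{\log(2NS)}\min\Big\{\frac1{\varepsilon^2},\ \frac{\sqrt S}\varepsilon,\ NS,\ S^{3/2}\Big\}\Big\rfloor.\qquad\square$$

*Corollary 3.4:* In the setting of Theorem 3.3, suppose that $\varepsilon\ge1/S$ or $N\le\sqrt S$. Put $T_0=\min\{\varepsilon^{-2},\sqrt S/\varepsilon,NS\}$. The optimal number of rounds for deterministic methods is at least $\lfloor cT_0/\log(2NS)\rfloor$ and at most $O(T_0\log(2S/\varepsilon))$.

*Proof:* Under either condition $T_0\le S^{3/2}$, so Theorem 3.3 gives the lower bound.

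For the upper bound, the normalized function $p$ is $\sqrt N$-Lipschitz, and $\|\mathbf y^\star\|\le\sqrt N$. Restrict (3) to the ball of radius $\sqrt N$. The projected subgradient method then needs $O(\varepsilon^{-2})$ rounds, and the center-of-gravity method needs $O(NS\log(2/\varepsilon))$ [9, Theorems 3.2 and 2.1]. On the complete graph with $q=\chi=1$, Entropic Primal Decomposition is deterministic, and Theorem 3.2 supplies the remaining term. ■

## IV. Algorithm Analysis

We first bound the loss of one agent for arbitrary prices. We then show that the price and allocation updates turn these local bounds into a global one.

### A. Learning a Value Function under Arbitrary Prices

We drop the index $i$ in this subsection, so $p$ denotes a single $1$-Lipschitz convex function.

*Lemma 4.1:* Let $\boldsymbol\pi^1,\dots,\boldsymbol\pi^T$ be arbitrary, with partial sums $\mathbf s^t$. Generate the models and means by the initialization and Step 2. Then, for every $\mathbf u^\star\in\mathbb R^S$,

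$$\begin{aligned}&\sum_{t=1}^T\Big[p(\mathbf m^t)-p(\mathbf u^\star)+\boldsymbol\pi^{t\top}(\mathbf m^t-\mathbf u^\star)+\frac{\|\mathbf m^t-\mathbf m^{t-1}\|^2}{4\gamma}\Big]\\&\qquad\le10\big(p(\mathbf u^\star)-p(\mathbf 0)\big)+\big(21+20\|\mathbf u^\star\|^2\big)\sqrt{S\ell}.\end{aligned} \tag{6}$$

*Proof:* For $0\le t\le T$, let $\nu^t$ be the probability measure on the epigraph $\{(\mathbf u,r):r\ge\varphi^t(\mathbf u)\}$ with density

$$\exp\Big(\beta\Phi^t-\beta\Big[(t+10)r+\mathbf s^{t\top}\mathbf u+\frac{\|\mathbf u\|^2}{2\gamma}\Big]\Big).$$

The number $\Phi^t$ is determined by normalization. The measure $\nu^t$ is log-concave. Its $\mathbf u$-marginal is (5), which satisfies Lemma 2.3*(ii)* with $\kappa=\beta/\gamma$. Under $\nu^t$, the variable $r-\varphi^t(\mathbf u)$ is independent of $\mathbf u$ and exponential with mean $1/(\beta(t+10))$. Let $(\mathbf m^t,r^t)$ be the mean of $\nu^t$.

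Let $\nu^{T+1}$ be $\nu^T$ conditioned on the epigraph of $\varphi^{T+1}$. Its density is that of $\nu^T$, restricted to this set, with a new constant $\Phi^{T+1}$ in place of $\Phi^T$.

Put $D^t=D(\nu^t\|\nu^{t-1})$. The supports are nested, so comparing densities gives

$$\begin{aligned}\Phi^t-\Phi^{t-1}&=r^t+\boldsymbol\pi^{t\top}\mathbf m^t+D^t/\beta,\qquad1\le t\le T,\\\Phi^{T+1}-\Phi^T&=D^{T+1}/\beta.\end{aligned} \tag{7}$$

*Step 1: relative entropy pays for model errors.* We claim that

$$D^{t+1}\ge2\beta\big(p(\mathbf m^t)-r^t\big),\qquad1\le t\le T. \tag{8}$$

Let $v=p(\mathbf m^t)-r^t$. Only the case $v>0$ needs proof. Under $\nu^t$, the variable

$$Y=r-r^t+\boldsymbol\mu^{t\top}(\mathbf u-\mathbf m^t)$$

has mean zero and a log-concave density. The function $\varphi^t(\mathbf u)+\boldsymbol\mu^{t\top}\mathbf u$ is $2$-Lipschitz. By Lemma 2.3*(ii)* and independence,

$$\operatorname{Var}Y\le\frac{4\gamma}\beta+\frac1{100\beta^2}=\frac1{50\beta^2}=:\varsigma^2.$$

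The new cut confines $\nu^{t+1}$ to the set $\{Y\ge v\}$. By Lemma 2.3*(i)*,

$$D^{t+1}\ge-\log\nu^t(Y\ge v)\ge\max\{0.45,\ v/\varsigma-1\}\ge0.3\,v/\varsigma\ge2\beta v.$$

The third inequality follows by treating $v/\varsigma\le1.5$ and $v/\varsigma>1.5$ separately. This proves (8).

*Step 2: relative entropy also pays for movement.* Relative entropy does not increase when passing to marginals. Hence (4) gives

$$D^t\ge\frac\beta{2\gamma}\|\mathbf m^t-\mathbf m^{t-1}\|^2,\qquad1\le t\le T.$$

Sum (7). Use one half of each $D^t$ for (8) and the other half for this bound, discarding unused halves. We obtain

$$\sum_{t=1}^T\Big[p(\mathbf m^t)+\boldsymbol\pi^{t\top}\mathbf m^t+\frac{\|\mathbf m^t-\mathbf m^{t-1}\|^2}{4\gamma}\Big]\le\Phi^{T+1}-\Phi^0. \tag{9}$$

*Step 3: the total increase of $\Phi$.* Let $\omega$ be the centered Gaussian with covariance $(\gamma/\beta)I=(20\gamma)^2I$. Define $\Psi(F)=-\beta^{-1}\log\int e^{-\beta F}d\omega$. Integrating out $r$ gives

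$$\Phi^{T+1}-\Phi^0=\Psi\big((T+10)\varphi^{T+1}+\mathbf s^{T\top}\mathbf u\big)-\Psi(10\varphi^0)+\frac1\beta\log\frac{T+10}{10}.$$

Since $\varphi^0$ is affine,

$$\Psi(10\varphi^0)=10p(\mathbf 0)-50\gamma\|\boldsymbol\mu^0\|^2\ge10p(\mathbf 0)-50\gamma.$$

Jensen's inequality gives $\Psi(F)\le\int F\,d\omega'+D(\omega'\|\omega)/\beta$ for any Gaussian $\omega'$. Choose $\omega'$ with mean $\mathbf u^\star$ and covariance $(20\gamma/(T+10))^2I$. Then

$$D(\omega'\|\omega)\le\frac{\beta\|\mathbf u^\star\|^2}{2\gamma}+S\ell,\qquad\int\varphi^{T+1}d\omega'\le\int p\,d\omega'\le p(\mathbf u^\star)+\frac{20\gamma\sqrt S}{T+10}.$$

Combining these estimates,

$$\begin{aligned}\Phi^{T+1}-\Phi^0\le{}&(T+10)p(\mathbf u^\star)-10p(\mathbf 0)+\mathbf s^{T\top}\mathbf u^\star+\frac{\|\mathbf u^\star\|^2}{2\gamma}\\&+\gamma\big(50+20\sqrt S+400(S+1)\ell\big).\end{aligned}$$

Since $\ell\ge\log11$, the last term is at most $830\gamma S\ell\le21\sqrt{S\ell}$. Also, $1/(2\gamma)=20\sqrt{S\ell}$. Substitution in (9) gives (6). ■

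### B. Edge Flows and Proof of Theorem 3.2

Vectors without an agent index are now stacked over the agents. Following [1], we express allocations through edge flows.

Let $B$ be the oriented node-edge incidence matrix, tensored with $I_S$. Then $BB^\top$ is the Laplacian tensored with $I_S$. Let $P^t$ be the projection onto the coordinates of the active edges. Define

$$\mathbf z^0=\mathbf 0,\qquad\boldsymbol\delta^t=\alpha P^tB^\top\boldsymbol\pi^t,\qquad\mathbf z^t=\mathbf z^{t-1}+\boldsymbol\delta^t.$$

Then $\mathbf y^t=B\mathbf z^t$ and $\hat{\mathbf y}^t=B(\mathbf z^{t-1}+\boldsymbol\delta^t/q)$. In particular, the output sums to zero. By connectivity, $\mathbf y^\star=B\mathbf z^\star$ for some $\mathbf z^\star$ with $\|\mathbf z^\star\|^2\le N/\underline\lambda$.

*The agents.* Apply Lemma 4.1 with $\mathbf u^\star=\mathbf y_i^\star$ and sum over $i$. We have $p(\mathbf y^\star)\le p(\mathbf 0)$ and $\sigma\le1\le1/(4\gamma)$. Therefore, for every realization,

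$$\sum_{t=1}^T\Big[p(\mathbf m^t)-f^\star+\boldsymbol\pi^{t\top}(\mathbf m^t-\mathbf y^\star)+\sigma\|\mathbf m^t-\mathbf m^{t-1}\|^2\Big]\le41N\sqrt{S\ell}. \tag{10}$$

*The prices.* Write $\mathbf a=\mathbf m^t-\hat{\mathbf y}^t=\mathbf e^t-\mathbf e^{t-1}$ and $\mathbf d=\mathbf m^{t-1}-\mathbf y^{t-1}$. Then

$$\boldsymbol\pi^{t\top}\mathbf a=\frac\sigma2\big(\|\mathbf e^t\|^2-\|\mathbf e^{t-1}\|^2+\|\mathbf d\|^2-\|\mathbf a-\mathbf d\|^2\big).$$

Moreover, $\mathbf a-\mathbf d=\mathbf m^t-\mathbf m^{t-1}-B\boldsymbol\delta^t/q$ and $\sigma\bar\lambda/q^2=1/(2q\alpha)$. Summing over $t$ gives

$$\sum_{t=1}^T\boldsymbol\pi^{t\top}(\mathbf m^t-\hat{\mathbf y}^t)\ge\frac\sigma2\|\mathbf e^T\|^2-\sum_{t=1}^T\Big[\sigma\|\mathbf m^t-\mathbf m^{t-1}\|^2+\frac{\|\boldsymbol\delta^t\|^2}{2q\alpha}\Big]. \tag{11}$$

*The flows.* The vectors $\boldsymbol\pi^t$ and $\mathbf z^{t-1}$ are determined before $\mathcal E^t$ is drawn. The conditional mean of $\boldsymbol\delta^t$ is therefore $q\alpha B^\top\boldsymbol\pi^t$. Also, $\boldsymbol\pi^{t\top}B\boldsymbol\delta^t=\|\boldsymbol\delta^t\|^2/\alpha$. Expanding $\|\mathbf z^t-\mathbf z^\star\|^2$ yields

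$$\mathbb E\,\boldsymbol\pi^{t\top}(\hat{\mathbf y}^t-\mathbf y^\star)=\frac1{2q\alpha}\mathbb E\big[\|\mathbf z^t-\mathbf z^\star\|^2-\|\mathbf z^{t-1}-\mathbf z^\star\|^2+\|\boldsymbol\delta^t\|^2\big]. \tag{12}$$

Take expectations in (10), and insert (11) and the sum of (12) over $t$. All squared increments cancel. Since $\|\mathbf z^\star\|^2/(2q\alpha)\le N\sqrt\chi/q$, we are left with

$$\mathbb E\Big[\sum_{t=1}^T\big(p(\mathbf m^t)-f^\star\big)+\frac\sigma2\|\mathbf e^T\|^2\Big]\le41N\sqrt{S\ell}+\frac{N\sqrt\chi}q. \tag{13}$$

Finally, $\bar{\mathbf y}=\frac1T\sum_t\mathbf m^t-\mathbf e^T/T$. The function $p$ is convex and $\sqrt N$-Lipschitz, so

$$Tp(\bar{\mathbf y})\le\sum_{t=1}^Tp(\mathbf m^t)+\sqrt N\|\mathbf e^T\|\le\sum_{t=1}^Tp(\mathbf m^t)+\frac\sigma2\|\mathbf e^T\|^2+\frac N{2\sigma}.$$

Together with (13) and $\sigma=q/\sqrt\chi$, this proves Theorem 3.2. ■

## V. Lower Bound

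The hard instance is a chain of $J$ groups of agents. Each group passes a hidden direction to the next, and withholds that direction for $K$ rounds. Queries made to a group before its turn do not shorten this delay. Put $\theta=2\sqrt{\log(2NS)}$.

*Proposition 5.1:* Let $J,K$ be positive integers with

$$J\le N/2,\qquad J\le\sqrt S/(34\theta^2),\qquad K\le S/8.$$

Put $G=3\theta$, $R=\sqrt{12J+K/\theta^2}$, $M=4GS$ and $\boldsymbol\mu^\circ=2G\mathbf 1$. For every deterministic method using $JK$ rounds, there are a problem satisfying Assumptions 2.1 and 2.2 and valid solver answers for which the output has $p(\mathbf y)-f^\star\ge N/(8J)$. □

### A. Reduction to a Subgradient Oracle

We will construct convex $G$-Lipschitz functions $\psi_i:\mathbb R^S\to[0,\infty)$. They will all vanish at an allocation $\mathbf y^\star$ with $\sum_i\mathbf y_i^\star=\mathbf 0$ and $\|\mathbf y_i^\star\|\le R$. Given such functions, take

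$$X_i=\mathbb R^S,\qquad\mathbf g_i(\mathbf x)=\mathbf x,\qquad f_i(\mathbf x)=\psi_i(\mathbf x)-2G\mathbf 1^\top\mathbf x.$$

Every subgradient of $f_i$ has entries in $[-3G,-G]$. Since $M>3GS$, the unique solution of (2) is $(\mathbf y_i,0)$, and $p_i=f_i$. Thus an answer of the solver amounts to a value and a subgradient of $\psi_i$.

Both assumptions hold, with $f^\star=0$. On the feasible set of (3), we have $p(\mathbf y)=\sum_i\psi_i(\mathbf y_i)$.

### B. The Resisting Oracle

Set $\eta=1/(6J)$ and $N_0=\lfloor N/(2J)\rfloor\ge N/(4J)$. Split the coordinates into blocks $1,\dots,J$ of dimension $b=\lceil12\theta^2J\rceil$, and a block $0$ of dimension $n=S-Jb$. The hypotheses give

$$n\ge S/2\ge576J^2\theta^4,\qquad K\le n/4.$$

Write $\mathbf y^{(k)}$ for block $k$ of a vector $\mathbf y\in\mathbb R^S$.

Form $J$ groups of $N_0$ agents each, and call the remaining agents *passive*. For a passive agent, let $\psi_i$ be the norm of the part of its argument in blocks $1,\dots,J-1$.

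For an agent of group $k$, write $\mathbf u=\mathbf y^{(k-1)}$, $\mathbf w=\mathbf y^{(k)}$ and $\mathbf z=\mathbf y^{(0)}$. The component $\mathbf u$ is absent when $k=1$. The function $\psi_i$ is the sum of two terms: the norm of the part of $\mathbf y$ in all other blocks, and the maximum of a list of affine *pieces* in $(\mathbf u,\mathbf w,\mathbf z)$. Each agent has its own list, which initially contains only the zero function.

Divide the rounds into $J$ phases of length $K$. At the end of phase $k$, draw a uniform unit vector $\mathbf a_k\in\mathbb R^b$, and set $h_k(\mathbf w)=\sqrt\eta\,\mathbf a_k^\top\mathbf w$. Interpret $h_0(\mathbf u)$ as the constant $1$.

The *wall* of a nonzero component $\mathbf v'$ of a query is the piece $\mathbf v\mapsto\hat{\mathbf v}'^\top\mathbf v-1$ on the same block, where $\hat{\mathbf v}'=\mathbf v'/\|\mathbf v'\|$. Zero components need no wall.

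An agent of group $k$ extends its list as follows.

- **Before phase $k$.** At each query it adds the walls of all three components.
- **During phase $k$.** At each query it adds the wall of the $\mathbf w$-component and the piece
$$2h_{k-1}(\mathbf u)+2\theta\,\mathbf c^\top\mathbf z-3\eta. \tag{14}$$
Here $\mathbf c$ is a uniform unit vector in a subspace of $\mathbb R^n$. That subspace is the orthogonal complement of the agent's earlier vectors $\mathbf c$ and of the $\mathbf z$-components of its queries in this phase, including the current one. Its dimension is at least $n/2$.
- **At the end of phase $k$.** It adds the piece
$$h_{k-1}(\mathbf u)+h_k(\mathbf w)-3\eta, \tag{15}$$
and it adds nothing afterwards.

Each query is answered, after its pieces have been added, with the value and a subgradient of the current function. The final lists define the $\psi_i$. These functions are convex and nonnegative. Their Lipschitz constants are at most $\sqrt{4\theta^2+4\eta+1}\le G$.

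*Lemma 5.2:* With positive probability, the following holds for every $k$ and every agent of group $k$, whose vectors in (14) we denote by $\mathbf c_1,\dots,\mathbf c_K$. Each of its queries in phases $1,\dots,k$ satisfies $|\mathbf a_k^\top\hat{\mathbf w}|\le\sqrt\eta$. Each of its queries before phase $k$ also satisfies

$$|\mathbf a_{k-1}^\top\hat{\mathbf u}|\le\sqrt\eta,\qquad\max_j|\mathbf c_j^\top\hat{\mathbf z}|\le\frac\eta{2\theta},\qquad\Big|\sum_{j=1}^K\mathbf c_j^\top\hat{\mathbf z}\Big|\le\theta.$$

Conditions on zero components are omitted.

*Proof:* If $\boldsymbol\xi$ is uniform on the unit sphere of a $d$-dimensional subspace, then $\mathbb E\,e^{\mathbf v^\top\boldsymbol\xi}\le e^{\|\mathbf v\|^2/(2d)}$. In each condition, the query is fixed before the random vectors involved are drawn. Chernoff's bound therefore gives the following failure probabilities.

- For a condition on some $\mathbf a_k$, at most $2e^{-b\eta/2}$.
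- For a condition on one $\mathbf c_j$, at most $2e^{-n\eta^2/(16\theta^2)}$.
- For the sum, at most $2e^{-n\theta^2/(4K)}$, by successive conditioning.

Each is at most $2e^{-\theta^2}$. There are at most $NJK(K+3)\le4NS^3$ conditions, and $8NS^3e^{-\theta^2}<1$. ■

### C. Proof of Proposition 5.1

Fix an outcome as in Lemma 5.2, and let $\mathbf y$ be the output of the method. The vector $\mathbf a_J$ is drawn after the last answer, and changing its sign preserves the conclusion of the lemma. We may therefore assume

$$\sum_{i\text{ not passive}}h_J(\mathbf y_i^{(J)})\ge0. \tag{16}$$

*The answers are valid for the final functions.* Consider a query $(\mathbf u,\mathbf w,\mathbf z)$ to an agent of group $k$. Let $V$ be the maximum of its pieces at that query when it was answered. It suffices to show that no later piece exceeds $V$ there. The value is then unchanged, and the returned subgradient remains valid because the function only increases.

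Suppose the query was made before phase $k$, and put $\varrho=\max\{\|\mathbf u\|,\|\mathbf w\|,\|\mathbf z\|\}$. Then $V\ge\max\{0,\varrho-1\}$. Later walls are at most $\varrho-1$. By Lemma 5.2, the pieces (14) and (15) are at most $3\eta(\varrho-1)\le V$.

Suppose the query was made during phase $k$. Then

$$V\ge\max\{0,\ \|\mathbf w\|-1,\ 2h_{k-1}(\mathbf u)-3\eta\}.$$

Later walls are at most $\|\mathbf w\|-1$. By orthogonality, later pieces (14) equal $2h_{k-1}(\mathbf u)-3\eta$. Since $h_k(\mathbf w)\le\eta\|\mathbf w\|$, the piece (15) is at most

$$\tfrac12\big(2h_{k-1}(\mathbf u)-3\eta\big)+\eta(\|\mathbf w\|-1)\le V.$$

For a query made after phase $k$, there are no later pieces.

*All functions vanish at one feasible allocation.* Give each agent of group $k$ the components

$$\mathbf u^\star=\frac{\mathbf a_{k-1}}{\sqrt\eta}\ \ (\text{if }k>1),\qquad\mathbf w^\star=-\frac{\mathbf a_k}{\sqrt\eta},\qquad\mathbf z^\star=-\frac1\theta\sum_{j=1}^K\mathbf c_j,$$

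and zero in the other blocks. The $\mathbf c_j$ are orthonormal, so the pieces (14) and (15) equal $-3\eta$ there. All walls are nonpositive there by Lemma 5.2. Hence $\psi_i$ vanishes.

Blocks $1,\dots,J-1$ already sum to zero. There are at least $JN_0$ passive agents, so each group member can be paired with a distinct passive agent. Give that agent $-\mathbf z^\star$ in block $0$. If its partner is in group $J$, also give it $\mathbf a_J/\sqrt\eta$ in block $J$. Set all remaining components to zero.

The resulting allocation sums to zero, and every $\psi_i$ vanishes on it. Moreover, $\|\mathbf y_i^\star\|^2\le2/\eta+K/\theta^2=R^2$.

*The output is inaccurate.* For any set $A$ of blocks among $1,\dots,J$, the functional $\sum_{j\in A}h_j(\mathbf y_i^{(j)})$ has norm at most $\sqrt{J\eta}\le1$. Use this to bound the norm terms from below, and use (15) to bound the maxima. This gives

$$\psi_i(\mathbf y_i)\ge\begin{cases}1-3\eta+\sum_{j=1}^Jh_j(\mathbf y_i^{(j)})&\text{in group }1,\\-3\eta+\sum_{j=1}^Jh_j(\mathbf y_i^{(j)})&\text{in groups }2,\dots,J,\\\sum_{j=1}^{J-1}h_j(\mathbf y_i^{(j)})&\text{for passive agents.}\end{cases}$$

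Sum over $i$. The terms with $j<J$ cancel because $\sum_i\mathbf y_i=\mathbf 0$. The terms with $j=J$ have a nonnegative sum by (16). Hence

$$p(\mathbf y)-f^\star\ge N_0(1-3\eta J)=N_0/2\ge N/(8J).\qquad\blacksquare$$

### D. Proof of Theorem 3.3

Choose $C$ so that $\sqrt S\ge34\theta^2$. In Proposition 5.1 we have $GR=3\sqrt{12J\theta^2+K}$. Thus $JK$ rounds are insufficient whenever $J,K$ satisfy its hypotheses and

$$24J\sqrt{12J\theta^2+K}<1/\varepsilon. \tag{17}$$

First suppose $1/\varepsilon\le24\sqrt S$. Take $J=1$ and $K=\lfloor\varepsilon^{-2}/4800\rfloor\le S/8$. If $K\ge12\theta^2$, then (17) holds, and $JK$ is at least a constant times $\varepsilon^{-2}$. Otherwise $\varepsilon^{-2}=O(\theta^2)$, and the asserted bound is zero for small enough $c$.

Now suppose $1/\varepsilon>24\sqrt S$. Take

$$K=\lfloor S/8\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac N2,\ \frac{\sqrt S}{34\theta^2},\ \frac1{24\varepsilon\sqrt S}\Big\}\Big\rfloor\ge1.$$

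Then $12J\theta^2+K<S$, so (17) holds. Moreover, $JK$ is at least a constant times $\min\{NS,\ S^{3/2}/\theta^2,\ \sqrt S/\varepsilon\}$. ■

*Remark 5.3:* The instances above have $X_i=\mathbb R^S$. One may replace $X_i$ by a cube whose interior contains $\mathbf y_i^\star$ and all queries. This changes no answer and does not reduce the error. Assumption 2.2*(i)* then holds for allocations in the interior of that cube. □

## VI. Conclusions

Under bounded multipliers and allocations, primal decomposition attains the rate $\tilde O((\sqrt S+\sqrt\chi/q)/T)$ over random graphs, with one subproblem and one neighbor exchange per iteration. When $S\ge C\log^2(2NS)$, this determines the deterministic round complexity up to logarithms in two ranges: for every number of agents if $\varepsilon\ge1/S$, and for every accuracy if $N\le\sqrt S$.

Two questions remain open. The first is the exact complexity when $N>\sqrt S$ and $\varepsilon<1/S$. The second is whether randomized queries can beat $\sqrt S/\varepsilon$, since Theorem 3.3 does not bound the expected error of randomized methods.
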